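\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Critical Number of Actions in\\ Perturbed Anonymous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\epsilon(n,k)$ be the least $\epsilon$ such that every $n$-player $k$-action anonymous game with payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium in which the players follow pure strategies, except for uniform trembles of a common probability. It was known that $\epsilon(n,k)=\mathcal O(kn^{-1/3})$. We prove that, as $n\to\infty$, $\epsilon(n,k)$ tends to zero if and only if $k=o(n/\log n)$. For $n\geq4$ and $2\leq k\leq n/\log n$, it lies between constant multiples of $(k\log k/n)^{1/3}$ and $(k\log n/n)^{1/3}$. This determines its order when $k$ is at least a fixed positive power of $n$. The upper bound comes from a correlated lottery over best responses whose action counts form a translate of a strongly Rayleigh vector.
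\end{abstract}

\section{Introduction}
A large anonymous game may have no approximate Nash equilibrium in pure strategies. If the number of actions is small, such an equilibrium appears once every player trembles, choosing a uniformly random action with a small probability $\delta$. How many actions can an $n$-player game have before trembling stops working? We show that the critical number is of order $n/\log n$ (see Theorem~\ref{thm:main}).

Suppose that $n$ people choose among $k$ restaurants, and that each cares, in an arbitrary way, about the numbers of diners in all of them. Trembles send about $\delta n/k$ stray diners to each restaurant, so the decision of one person is lost in the noise when $\delta n/k$ is large. Peretz, Schreiber and Schulte-Geers~\cite{pss} made this precise. They characterised the worst-case Lipschitz constant $\lambda$ of the perturbed game, which is the largest effect of one player on the payoff of another. For small $\delta$ and large $\delta n/k$, it is of order $\sqrt{k/(\delta n)}$.

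The known route from $\lambda$ to an equilibrium is a theorem of Azrieli and Shmaya~\cite[Theorem 6.1]{as}, which improves on Daskalakis and Papadimitriou~\cite{dp}: a $\lambda$-Lipschitz anonymous game has a pure $2k\lambda$-Nash equilibrium. Goldberg and Turchetta~\cite{gt} used perturbation to make two-action games Lipschitz, and obtained an error of $\mathcal O(n^{-1/4})$. For $k$ actions, Cheng, Diakonikolas and Stewart~\cite{cds} obtained $\tilde{\mathcal O}(k^{11/3}n^{-1/3})$. The best bound that we know of in the literature is $\mathcal O(kn^{-1/3})$, due to Peretz et al.~\cite[Theorem 4]{pss}. It vanishes only when $k=o(n^{1/3})$, although individual influence can be made to vanish whenever $k=o(n)$.

We show that in a perturbed game the factor $k$ of Azrieli and Shmaya can be replaced by $\mathcal O(\sqrt{\log n})$, in the range where $\lambda$ has the order stated above (Theorem~\ref{thm:upper}). The resulting error is $\mathcal O((k\log n/n)^{1/3})$.

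The proof follows the self-purification scheme of Kalai~\cite{kalai}, in the form used in \cite[Section 3]{as}: draw a random profile of best responses, and show that all payoffs are close to their expectations. Drawing the profile from a mixed Nash equilibrium can fail, because the numbers of diners fluctuate too much (see \cite[Example 6.3]{as}). We construct a correlated lottery instead (Theorem~\ref{thm:lottery}). Under it, the number of diners in each restaurant takes at most two consecutive values, and these numbers are negatively dependent in the strong Rayleigh sense of Borcea, Br\"and\'en and Liggett~\cite{bbl}. Such distributions are a familiar rounding tool in approximation algorithms (see, e.g., \cite{oss}). Here the distribution must also be a fixed point, since the best responses depend on all of it and not only on its mean. Concentration of the payoffs then follows by combining ideas of Anari et al.~\cite{ajkpv} on entropy contraction with a comparison of channels due to Polyanskiy and Wu~\cite{pw}.

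The logarithm in the threshold is necessary. Let about $\log_2k$ people hide one bit each, by choosing between two restaurants reserved for them. Everybody else guesses the whole string, with one restaurant for each possible guess. Even when each bit is nearly invisible, the correct string can be told from a string that is far from it. The crowd is therefore drawn towards the correct guess, and then some hider wants to move. This many-player matching pennies game, which is in the spirit of the examples in \cite[Sections 4 and 5]{as}, gives a lower bound for all values of $\delta$ at once (Theorem~\ref{thm:lower}).

Our bounds agree up to a constant factor when $k$ is bounded and when $k$ is at least a fixed positive power of $n$. They also agree for every $k$ in the class of games with at most $k^C$ payoff types, for any fixed $C\geq2$. If the types are unrestricted, $k\to\infty$ and $k=n^{o(1)}$, a factor of $\mathcal O((\log n/\log k)^{1/3})$ remains between them. We do not close this gap, which has no effect on the threshold.

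\section{Definitions and results}
Throughout, $n,k\geq2$, and $\log$ is the natural logarithm.

\subsection{Regret}
An $n$-player $k$-action game is a map $g\colon[k]^n\to[0,1]^n$, extended to mixed profiles by taking expectations. The \emph{regret} of a pure or mixed profile $p$ is
\[
R(g,p)=\max_{i\in[n],\,j\in[k]}\big(g_i(j,p_{-i})-g_i(p)\big).
\]
Thus $p$ is an $\epsilon$-Nash equilibrium exactly when $R(g,p)\leq\epsilon$.

\subsection{Anonymous games and types}
Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb R^k$. The count vector of a list of actions $a$ is $N(a)=\sum_ie_{a_i}$. A game is \emph{anonymous} if
\[
g_i(j,a_{-i})=f_{ij}(N(a_{-i}))
\]
for some functions $f_{ij}\colon\mathbb Z^k\to[0,1]$, which we set to zero outside the possible count vectors. Players $i$ and $i'$ have the same \emph{type} if $f_{ij}=f_{i'j}$ for all $j$. There are always at most $n$ types.

\subsection{Perturbation}
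We use the perturbation of \cite{pss}. For $\delta\in[0,1]$, a player who uses the strategy $a_i^\delta$ \emph{trembles} with probability $\delta$, and then takes a uniformly random action in $[k]$. Otherwise she takes $a_i$. Different players randomise independently. The perturbed game is $g^\delta(a)=g(a^\delta)$, where $a^\delta=(a_1^\delta,\ldots,a_n^\delta)$. Deviations to $j$ and to $j^\delta$ yield payoffs within $\delta$ of each other, so
\begin{equation}\label{eq:regrets}
R(g^\delta,a)\leq R(g,a^\delta)\leq R(g^\delta,a)+\delta.
\end{equation}

\subsection{Strongly Rayleigh vectors}
A polynomial in $w_1,\ldots,w_k$ is \emph{stable} if it is non-zero whenever all the variables have positive imaginary parts. The generating polynomial of a bounded random vector $Y\in\mathbb Z_+^k$ is $E[\prod_jw_j^{Y_j}]$. A random vector in $\{0,1\}^k$, or its law, is \emph{strongly Rayleigh} if its generating polynomial is stable.

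\subsection{Our results}
We study the quantity
\[
\epsilon(n,k)=\max_g\ \min_{\delta\in[0,1]}\ \min_{a\in[k]^n}R(g,a^\delta),
\]
where $g$ ranges over the $n$-player $k$-action anonymous games. Note that $\delta$ may be tailored to the game. We write $\epsilon(n,k,T)$ when $g$ is restricted to have at most $T$ types.

The first theorem provides the lottery. It does not need anonymity.

\begin{thm}\label{thm:lottery}
For every $n$-player $k$-action game $g$, there are a distribution $\pi$ on $[k]^n$ and a vector $b\in\mathbb Z_+^k$ such that, for $A\sim\pi$,
\begin{enumerate}[(i)]
\item for every $a\in\supp\pi$ and every player $i$, the action $a_i$ maximises the unconditional expectation $E[g_i(j,A_{-i})]$ over $j\in[k]$;
\item $N(A)-b$ takes values in $\{0,1\}^k$ and is strongly Rayleigh.
\end{enumerate}
\end{thm}

In a perturbed anonymous game, some outcome of this lottery is an approximate equilibrium.

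\begin{thm}\label{thm:upper}
Let $g$ be an $n$-player $k$-action anonymous game with at most $T$ types, and let $L=\min\{k,\log(2kT)\}$. For every $\delta\in(0,1]$ there is $a\in[k]^n$ such that
\[
R(g^\delta,a)\leq10\sqrt{\frac{kL}{\delta n}}.
\]
\end{thm}

In the other direction, one game serves for all $\delta$.

\begin{thm}\label{thm:lower}
For every $n\geq4$ and $k\geq2$, there is an $n$-player $k$-action anonymous game $g$ with at most $2k$ types such that, for every $a\in[k]^n$,
\begin{align}
R(g,a^\delta)&\geq\delta/4&&\text{for all }\delta\in[0,1],\label{eq:lower1}\\
R(g^\delta,a)&\geq10^{-3}\min\left\{1,\sqrt{\frac{k\log k}{\delta n}}\right\}&&\text{for all }\delta\in[0,\tfrac14].\label{eq:lower2}
\end{align}
\end{thm}

Here and below, a minimum of this form is read as $1$ when the denominator vanishes. Optimising over $\delta$ gives our main result.

\begin{thm}\label{thm:main}
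For every $n\geq4$ and $k\geq2$,
\[
10^{-3}\min\left\{1,\left(\frac{k\log k}{n}\right)^{\frac13}\right\}\leq\epsilon(n,k)\leq9\left(\frac{k\min\{k,\log(2kn)\}}{n}\right)^{\frac13}.
\]
Consequently, for any sequence of integers $k_n\geq2$,
\[
\lim_{n\to\infty}\epsilon(n,k_n)=0\quad\text{if and only if}\quad k_n=o(n/\log n).
\]
Furthermore, for every fixed $C\geq2$,
\[
\epsilon(n,k,k^C)=\Theta\left(\min\left\{1,(k\log k/n)^{1/3}\right\}\right),
\]
uniformly in $n\geq4$ and $k\geq2$. In particular, this is the order of $\epsilon(n,k)$ when $k\geq n^{1/C}$.
\end{thm}

\section{Preliminaries}
\subsection{Stable polynomials}
Products and factors of stable polynomials are stable, and so is every non-zero linear form with non-negative coefficients. We also use the following known facts.
\begin{enumerate}[(S1)]
\item A non-zero limit of stable polynomials of bounded degree is stable. This is Hurwitz's theorem.
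\item If $Y$ has a stable generating polynomial, then each sequence $P(Y_j=t)$, $t\in\mathbb Z$, is log-concave and is supported on an interval. Indeed, by (S1), setting the other variables to $1$ leaves a real-rooted polynomial with non-negative coefficients, so $Y_j$ is distributed as a sum of independent Bernoulli variables.
\item A strongly Rayleigh vector $X$ remains strongly Rayleigh after conditioning on the values of some of its coordinates, and it is negatively associated (see \cite{bbl}, in particular Theorem 4.9). Hence
\[
E\prod_{j\in J}h_j(X_j)\leq\prod_{j\in J}Eh_j(X_j)
\]
whenever the functions $h_j$, $j\in J\subseteq[k]$, are non-negative and are either all non-decreasing or all non-increasing.
\end{enumerate}

The next lemma lets us concentrate a distribution without losing stability.\footnote{In one variable the lemma is due to Laguerre. The multivariate form belongs to the theory of multiplier sequences of Borcea and Br\"and\'en~\cite{bb}. We include a short proof.}

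\begin{lem}\label{lem:laguerre}
Let $Q$ be a stable polynomial, $j\in[k]$, and $\beta>0$. Multiplying the coefficient of each monomial $\prod_lw_l^{y_l}$ of $Q$ by $e^{-\beta y_j^2}$ produces a stable polynomial.
\end{lem}
\begin{proof}
Let $\theta=w_j\,\partial/\partial w_j$, and take $c>0$ with $c\deg Q<1$. Fix the variables other than $w=w_j$ in the open upper half-plane. Then $Q$ becomes a non-zero polynomial $q(w)$ of some degree $d\leq\deg Q$, whose roots $r$ satisfy $\operatorname{Im}r\leq0$. Counting roots with multiplicity,
\begin{align*}
\frac{(1+c\theta)q}{wq}&=\frac1w+c\sum_r\frac1{w-r},\\
\frac{w\,(1-c\theta)q}{q}&=(1-cd)w+c\sum_{r\neq0}\left(\frac1w-\frac1r\right)^{-1}.
\end{align*}
When $\operatorname{Im}w>0$, the first expression has a negative imaginary part and the second has a positive one. So $(1\pm c\theta)Q$ are stable, and their degrees are at most $\deg Q$. Iterating with $c=\sqrt{\beta/m}$ shows that $(1-\beta\theta^2/m)^mQ$ is stable for all large $m$. Now let $m\to\infty$ and apply (S1).
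\end{proof}

\subsection{Observing a strongly Rayleigh vector through noise}
Let $D(\cdot\|\cdot)$ denote relative entropy. For $s>0$, let $\gamma_s$ be the law of a vector of $k$ independent $\mathrm{Poisson}(s)$ variables. Adding such a vector contracts relative entropy by a factor that does not depend on $k$.\footnote{The first half of the proof is the comparison with an erasure channel from \cite[Section 6]{pw}, where it is used to derive an inequality of Samorodnitsky. The second half is a version of the entropic independence argument of \cite[Theorems 4 and 5]{ajkpv}.}

\begin{lem}\label{lem:entropy}
Let $\mu$ be a strongly Rayleigh law on $\{0,1\}^k$, and let $\nu$ be a law with $\supp\nu\subseteq\supp\mu$. For every $s>1$,
\[
D(\nu*\gamma_s\,\|\,\mu*\gamma_s)\leq\frac2s\,D(\nu\|\mu).
\]
\end{lem}
\begin{proof}
We begin with one coordinate. Let $\mathrm B_p$ be the $\mathrm{Bernoulli}(p)$ law, and let $\kappa_p$ be its convolution with $\mathrm{Poisson}(s)$, so that $\kappa_p(t)=\kappa_0(t)(1-p+pt/s)$. For $p,q\in(0,1)$,
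\begin{multline*}
\frac{\partial^2}{\partial p^2}D(\kappa_p\|\kappa_q)=\sum_{t\geq0}\kappa_0(t)\frac{(t/s-1)^2}{1-p+pt/s}\\
\leq\frac1{s(1-p)}\leq\frac1{sp(1-p)}=\frac1s\,\frac{\partial^2}{\partial p^2}D(\mathrm B_p\|\mathrm B_q).
\end{multline*}
Both relative entropies, and their first derivatives in $p$, vanish at $p=q$. Hence
\begin{equation}\label{eq:onebit}
D(\kappa_p\|\kappa_q)\leq\tfrac1sD(\mathrm B_p\|\mathrm B_q).
\end{equation}
This extends to $p\in\{0,1\}$ by lower semicontinuity. If $q\in\{0,1\}$, then either $p=q$ or the right-hand side is infinite.

The right-hand side of \eqref{eq:onebit} is the relative entropy of the outputs of the erasure channel, which shows its input with probability $1/s$ and a blank otherwise. Let $X$ have law $\nu$ or $\mu$, and send its coordinates independently through Poisson or erasure channels, obtaining $Y$. By the chain rule, the relative entropy of the two laws of $Y$ is that of $Y_{-j}$ plus the conditional relative entropy of $Y_j$ given $Y_{-j}$. Given $Y_{-j}$, the input $X_j$ is Bernoulli under both laws. So, by \eqref{eq:onebit}, changing the $j$th channel from Poisson to erasure does not decrease the relative entropy. Changing all $k$ channels in turn gives
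\begin{equation}\label{eq:erasure}
D(\nu*\gamma_s\,\|\,\mu*\gamma_s)\leq\Phi(1/s),\qquad\text{where }\Phi(t)=E[d(J_t)].
\end{equation}
Here $d(J)=D(\nu_J\|\mu_J)$ is the relative entropy of the marginals on $J\subseteq[k]$, and $J_t$ contains each coordinate independently with probability $t$.

Next we show that
\begin{equation}\label{eq:subadd}
\sum_jD(\nu_j\|\mu_j)\leq2D(\nu\|\mu).
\end{equation}
Let $h_j=\nu_j/\mu_j$, with $0/0=1$. Each $h_j$ is a monotone function on $\{0,1\}$ with $E_\mu h_j(X_j)=1$. Separate the non-decreasing ones from the rest. The Cauchy--Schwarz inequality and (S3) give $E_\mu\prod_jh_j(X_j)^{1/2}\leq1$. Then \eqref{eq:subadd} follows from Jensen's inequality:
\[
\frac12\sum_jD(\nu_j\|\mu_j)-D(\nu\|\mu)=E_\nu\log\left(\frac{\mu(X)}{\nu(X)}\prod_jh_j(X_j)^{1/2}\right)\leq0.
\]

By (S3), we may apply \eqref{eq:subadd} to the conditional laws given $X_J$. Averaging under $\nu$ and using the chain rule, we get
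\[
\sum_{j\notin J}\big(d(J\cup\{j\})-d(J)\big)\leq2\big(d([k])-d(J)\big).
\]
The expectation of the left-hand side at $J=J_t$ is $(1-t)\Phi'(t)$. It follows that $(d([k])-\Phi(t))/(1-t)^2$ is non-decreasing on $[0,1)$. As $\Phi(0)=0$,
\[
\Phi(t)\leq\big(1-(1-t)^2\big)d([k])\leq2tD(\nu\|\mu).
\]
Together with \eqref{eq:erasure}, this proves the lemma.
\end{proof}

We use Lemma~\ref{lem:entropy} in the following form.

\begin{lem}\label{lem:point}
Let $X$ be strongly Rayleigh with law $\mu$, and let $W\sim\gamma_s$ be independent of $X$, where $s>1$. For any functions $\varphi_1,\ldots,\varphi_m\colon\mathbb Z_+^k\to[0,1]$, there is $x\in\supp\mu$ such that
\[
\max_{l\in[m]}\big|E\varphi_l(x+W)-E\varphi_l(X+W)\big|\leq\sqrt{\frac{\min\{k,\log(2m)\}}s}.
\]
\end{lem}
\begin{proof}
Let $F_l(x)=E\varphi_l(x+W)-E\varphi_l(X+W)$. For a set $B$ with $\mu(B)>0$, apply Lemma~\ref{lem:entropy} to $\nu=\mu(\cdot\mid B)$, for which $D(\nu\|\mu)=\log(1/\mu(B))$. Pinsker's inequality bounds the total variation distance $d_{TV}$ by $\sqrt{D/2}$, so
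\begin{equation}\label{eq:conditional}
\big|E[F_l(X)\mid X\in B]\big|\leq\sqrt{\log(1/\mu(B))/s}.
\end{equation}
Taking $B$ to be a single point of mass at least $2^{-k}$ gives the bound $\sqrt{k/s}$. For the other bound, let $t=\sqrt{\log(2m)/s}$. By \eqref{eq:conditional}, each of the $2m$ sets $\{F_l>t\}$ and $\{F_l<-t\}$ has mass strictly less than $1/(2m)$. Some point of $\supp\mu$ lies in none of them.
\end{proof}

\subsection{A random walk estimate}
As in \cite{pss}, let $S_t^r$ be a sum of $t$ independent steps, each equal to $+1$ or $-1$ with probability $r/2$ apiece, and to $0$ otherwise.

\begin{lem}\label{lem:walk}
Let $r\leq\frac12$. Then $P(S_t^r=y)$ is non-increasing in $|y|$, and for every integer $m\geq0$,
\[
P(|S_t^r|\leq m)\geq\frac1{10}\min\left\{1,\frac{m+1}{\sqrt{tr}}\right\}.
\]
\end{lem}
\begin{proof}
Each step is distributed as a difference of two i.i.d.\ Bernoulli variables. The law of $S_t^r$ is therefore log-concave and symmetric, which gives the first assertion. Let $\ell=\lfloor\sqrt{2tr}\rfloor$. By Chebyshev's inequality, $P(|S_t^r|\leq\ell)\geq\frac12$. This settles the case $m\geq\ell$. If $m<\ell$, the first assertion gives
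\[
P(|S_t^r|\leq m)\geq\frac{2m+1}{2(2\ell+1)}\geq\frac{m+1}{6\ell}\geq\frac{m+1}{10\sqrt{tr}}.\qedhere
\]
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:lottery}}
For $\beta>0$ and a mixed profile $p=(p_1,\ldots,p_n)$, define a distribution on $[k]^n$ by
\[
\pi_{p,\beta}(a)\ \propto\ \exp\Big(-\beta\sum_{j=1}^kN_j(a)^2\Big)\prod_{i=1}^np_i(a_i).
\]
The normalising constant is positive, so $\pi_{p,\beta}$ is continuous in $p$. Associate with $p$ the set of mixed profiles in which every player $i$ uses only maximisers of $j\mapsto E_{A\sim\pi_{p,\beta}}[g_i(j,A_{-i})]$. This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $p^\beta$.

Write $\pi_\beta=\pi_{p^\beta,\beta}$. If $\pi_\beta(a)>0$, then $p_i^\beta(a_i)>0$ for every $i$, so $\pi_\beta$ satisfies (i). Choose a sequence $\beta\to\infty$ along which $\pi_\beta$ converges, and let $\pi$ be the limit. A profile in $\supp\pi$ lies in $\supp\pi_\beta$ for all large $\beta$ in the sequence. The inequalities in (i) therefore pass to the limit.

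We turn to (ii). Up to a positive constant, the generating polynomial of $N(A)$ under $\pi_\beta$ is obtained from the stable polynomial
\[
\prod_{i=1}^n\Big(\sum_{j=1}^kp_i^\beta(j)\,w_j\Big)
\]
by applying the operation of Lemma~\ref{lem:laguerre} in each variable. It is thus stable. By (S1), so is the generating polynomial of $N(A)$ under $\pi$.

Fix $j$, and apply the operation in all the variables except $w_j$. By (S2),
\[
P_\beta(t):=\pi_\beta(N_j=t)=q_te^{-\beta t^2},
\]
where the sequence $(q_t)$, which depends on $\beta$, is log-concave and is supported on an interval. For integers $u\geq t+2$ we have $q_tq_u\leq q_{t+1}q_{u-1}$ and $t^2+u^2\geq(t+1)^2+(u-1)^2+2$. Hence
\[
P_\beta(t)P_\beta(u)\leq e^{-2\beta}P_\beta(t+1)P_\beta(u-1)\leq e^{-2\beta}.
\]
In the limit, any two possible values of $N_j(A)$ differ by at most one. Let $b_j$ be the least possible value under $\pi$. Then $N(A)-b\in\{0,1\}^k$. Its generating polynomial is a factor of that of $N(A)$, so it is stable.\qed

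\subsection{Proof of Theorem~\ref{thm:upper}}
The following lemma says that, up to a small error, the perturbed payoffs depend on $N(a)-b$ only through Poisson noise. For $y\in\mathbb Z_+^k$, write $|y|=\sum_jy_j$.

\begin{lem}\label{lem:poisson}
Let $n\geq2k$, $\delta\in(0,1]$, $s=\delta n/(4k)$, and $W\sim\gamma_s$. Let $b\in\mathbb Z_+^k$ satisfy $n-k\leq|b|\leq n$. For every $f\colon\mathbb Z^k\to[0,1]$ there is $\varphi\colon\mathbb Z_+^k\to[0,1]$ such that
\[
\big|Ef(N(a_{-i}^\delta))-E\varphi(x+W)\big|\leq\xi:=\frac1{\sqrt{8s}}+\frac5{ks}
\]
for every player $i$ and every $a\in[k]^n$ with $x:=N(a)-b\in\{0,1\}^k$.
\end{lem}
\begin{proof}
Let $V_m$ denote the count vector of $m$ independent uniform actions.

We first put player $i$ back into the count. This step is a form of the Lipschitz bound of \cite{pss}, which we derive directly to have an explicit constant. The multinomial formula gives
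\[
P(e_l+V_m=v)=\frac{kv_l}{m+1}\,P(V_{m+1}=v).
\]
For $l\neq1$ and $V\sim V_{m+1}$, the difference between coordinates $l$ and $1$ of $V$ has second moment $2(m+1)/k$. Hence
\[
d_{TV}(e_l+V_m,e_1+V_m)\leq\frac k{2(m+1)}\sqrt{\frac{2(m+1)}k}=\sqrt{\frac k{2(m+1)}}.
\]
Condition on the realised action of $i$ and on the set of her opponents who tremble. The size $M'$ of this set is $\mathrm{Binomial}(n-1,\delta)$, so $E[1/(M'+1)]\leq1/(\delta n)$. By Jensen's inequality,
\begin{equation}\label{eq:self}
d_{TV}\big(N(a^\delta)-e_1,\,N(a_{-i}^\delta)\big)\leq\sqrt{\frac k{2\delta n}}=\frac1{\sqrt{8s}}.
\end{equation}

We now simulate $N(a^\delta)$ from $x+W$. For $y\in\mathbb Z_+^k$, let $y^\delta$ be the random count vector of $|y|$ perturbed players whose intended actions have counts $y$. Consider $|b|$ players whose intended actions have counts $b$. Let $M$ be the number of those who tremble, and let $b'$ be the count vector of the others. Then
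\begin{equation}\label{eq:decompose}
N(a^\delta)\sim x^\delta+b'+V_M,
\end{equation}
where the three terms are independent given $M$. Put $r=n-|b|$, which equals $|x|$, and define
\[
\Gamma(y)=y^\delta+b'+V_{\max\{0,\,M-|y|+r\}},\qquad\varphi(y)=Ef(\Gamma(y)-e_1),
\]
again with independent terms given $M$. These definitions do not involve $a$ or $i$.

Take $W$ independent of the randomness in $\Gamma$, and let $\Lambda=|W|$. Then $\Lambda\sim\mathrm{Poisson}(\delta n/4)$, and $W\sim V_\Lambda$ given $\Lambda$. A uniform action stays uniform when it is perturbed, so $(x+W)^\delta\sim x^\delta+V_\Lambda$ given $\Lambda$. Thus, conditionally on any value of $(\Lambda,M,b')$ with $\Lambda\leq M$, the vector $\Gamma(x+W)$ has the law of the right-hand side of \eqref{eq:decompose}. As $|b|\geq n/2$, the variable $M-\Lambda$ has mean at least $\delta n/4$ and variance at most $5\delta n/4$. By Chebyshev's inequality,
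\[
d_{TV}\big(\Gamma(x+W),N(a^\delta)\big)\leq P(\Lambda>M)\leq\frac{20}{\delta n}=\frac5{ks}.
\]
Combining this with \eqref{eq:self} proves the lemma.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. With $s=\delta n/(4k)$, the required bound is $5\sqrt{L/s}$. Regrets are at most $1$ and $L\geq\log4>1$, so we may assume that $s>25$. In particular, $n\geq2k$.

Apply Theorem~\ref{thm:lottery} to the game $g^\delta$, obtaining $A\sim\pi$ and $b$. The vector $X=N(A)-b$ is strongly Rayleigh, and $n-k\leq|b|\leq n$. We have
\[
g_i^\delta(j,a_{-i})=E\bar f_{ij}(N(a_{-i}^\delta)),\qquad\text{where }\bar f_{ij}=(1-\delta)f_{ij}+\frac\delta k\sum_{l=1}^kf_{il}.
\]
There are at most $kT$ distinct functions $\bar f_{ij}$. Apply Lemma~\ref{lem:poisson} to each of them, and then apply Lemma~\ref{lem:point} to the resulting functions. This gives a point $x$ in the support of $X$. Choose $a\in\supp\pi$ with $N(a)=b+x$. Using the estimate of Lemma~\ref{lem:poisson} once at $a$ and once on average over $A$, we obtain
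\[
\big|g_i^\delta(j,a_{-i})-E[g_i^\delta(j,A_{-i})]\big|\leq\sqrt{L/s}+2\xi\qquad\text{for all }i\text{ and }j.
\]
The action $a_i$ maximises $E[g_i^\delta(j,A_{-i})]$, so $R(g^\delta,a)\leq2\sqrt{L/s}+4\xi$. Finally, since $k\geq2$, $s>25$, and $L\geq\log4$,
\[
4\xi\leq\frac{\sqrt2+2}{\sqrt s}\leq3\sqrt{L/s}.
\]
Hence $R(g^\delta,a)\leq5\sqrt{L/s}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In the games below, every player has a non-empty set of \emph{permitted} actions. A permitted action always pays at least $\frac12$, and every other action pays $0$. Moreover, some player is permitted at most half of the actions. Under $a^\delta$ she takes an action that pays $0$ with probability at least $\delta/2$. This proves \eqref{eq:lower1}.

To prove \eqref{eq:lower2}, fix $\delta\leq\frac14$ and a profile $a$, and write $u_i(j)=g_i(j,a_{-i}^\delta)$. By switching to $j$ in the game $g^\delta$, player $i$ gains
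\begin{equation}\label{eq:gain}
(1-\delta)\big(u_i(j)-u_i(a_i)\big).
\end{equation}
If some $a_i$ is not permitted, then $R(g^\delta,a)\geq\frac38$. We therefore assume that all the actions in $a$ are permitted. In the payoff formulae, $y$ is the count vector of the other players.

\paragraph{The case $k\geq4$.}
Let $m=\lfloor\log_2\min\{n,k\}\rfloor-1$. Then $m\geq1$ and
\[
4m\leq2m+2^m\leq2^{m+1}\leq\min\{n,k\}.
\]
Label $2m$ of the actions by the pairs $(j,\sigma)\in[m]\times\{\pm1\}$, and $2^m$ other actions, the \emph{guesses}, by the vectors $z\in\{\pm1\}^m$. Players $1,\ldots,m$ are \emph{hiders}, and the rest are \emph{seekers}.
\begin{itemize}
\item Hider $j$ is permitted the two actions $(j,\sigma)$, which pay
\[
\frac34-\frac\sigma{4n}\sum_{z\in\{\pm1\}^m}z_jy_z.
\]
\item A seeker is permitted the guesses. The guess $z$ pays
\[
\frac34+\frac14\,\psi\Big(\sum_{j=1}^mz_j\big(y_{(j,+1)}-y_{(j,-1)}\big)\Big),
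\]
where $\psi(t)$ is $t/(2m)$ truncated to $[-1,1]$.
\end{itemize}
This is an anonymous game with at most $m+1\leq k$ types. Define $x\in\{\pm1\}^m$ by $a_j=(j,x_j)$, and let $z^i$ be the guess of seeker $i$ in $a$.

Suppose first that $\langle z^i,x\rangle\geq m/2$ for every seeker. Put $\bar z=\frac1n\sum_{i>m}z^i$. There are at least $3n/4$ seekers, so $\langle\bar z,x\rangle\geq3m/8$, and $x_j\bar z_j\geq\frac38$ for some $j$. A uniform action contributes zero in expectation to $\sum_zz_jy_z$. Hence $u_j((j,\sigma))=\frac34-\frac\sigma4(1-\delta)\bar z_j$. By \eqref{eq:gain}, hider $j$ gains at least $\frac3{16}(1-\delta)^2>\frac1{10}$ by flipping her bit.

Otherwise, some seeker $i$ has $\langle z^i,x\rangle<m/2$. When she evaluates a guess $z$, a trembling opponent contributes $+1$ or $-1$ to the argument of $\psi$ with probability $m/k$ apiece, whatever $z$ is. The argument is therefore distributed as $H_z+S$, where
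\[
H_z=\sum_{j=1}^m\big((1-\chi_j)z_jx_j+\chi_j\omega_j\big),\qquad S\sim S_{n-m-1}^{2m\delta/k}.
\]
Here $\chi_j\sim\mathrm{Bernoulli}(\delta)$, $\omega_j\sim S_1^{2m/k}$, and $S$ are all independent, and we use the same variables for every $z$. Then $-m\leq H_{z^i}\leq H_x\leq m$, and
\[
E[H_x-H_{z^i}]=(1-\delta)\big(m-\langle z^i,x\rangle\big)\geq(1-\delta)m/2.
\]
The function $\psi$ is non-decreasing and has slope $1/(2m)$ on $[-2m,2m]$. Hence
\[
u_i(x)-u_i(z^i)\geq\frac14\,P(|S|\leq m)\,\frac{E[H_x-H_{z^i}]}{2m}\geq\frac{1-\delta}{16}\,P(|S|\leq m).
\]
Since $2m\delta/k\leq\frac12$, Lemma~\ref{lem:walk} and \eqref{eq:gain} give
\[
R(g^\delta,a)\geq\frac9{2560}\min\left\{1,\sqrt{\frac{mk}{2\delta n}}\right\}.
\]
If $k>n$, the minimum is $1$. If $k\leq n$, then $\log k\leq\log_2k<m+2\leq3m$. As $9/(2560\sqrt6)>10^{-3}$, we obtain \eqref{eq:lower2} in both situations.

\paragraph{The case $k\in\{2,3\}$.}
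Players $3,\ldots,n$ are \emph{bystanders}. Each has one permitted action, which pays $1$. For $k=3$ this is action $3$. For $k=2$ it is action $1$ for $\lceil n/2\rceil-1$ of them, and action $2$ for the others. Let $d=1$ if $k=2$ and $n$ is odd, and $d=0$ otherwise. Give actions $1,2,3$ the signs $+1,-1,0$. Players $1$ and $2$ are permitted actions $1$ and $2$. The action of sign $\sigma$ pays them, respectively,
\[
\frac34+\frac\sigma4\sgn(y_1-y_2-d)\qquad\text{and}\qquad\frac34-\frac\sigma4\sgn(y_1-y_2-d),
\]
where $\sgn0=0$. There are at most $4\leq2k$ types.

Let $S\sim S_{n-2}^{2\delta/3}$ if $k=3$, and $S\sim S_{\lfloor n/2\rfloor-1}^{\delta(1-\delta/2)}$ if $k=2$. Put $q=P(S=0)$. Consider one of the first two players. Let $\tau$ be the intended sign of the other one, and let $\zeta$ be her realised sign, so that $E\zeta=(1-\delta)\tau$. We claim that
\begin{equation}\label{eq:pennies}
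\tau\,E[\sgn(y_1-y_2-d)]\geq q/2.
\end{equation}

For $k=3$ we have $y_1-y_2\sim\zeta+S$, with independent terms. The left-hand side of \eqref{eq:pennies} equals $(1-\delta)P(S\in\{0,1\})$, and the claim follows.

For $k=2$, pair up bystanders who have opposite actions. This gives $y_1-y_2-d\sim Z+2S$, where $Z=\zeta-2d\chi\in\{1,-1,-3\}$, and $\zeta$, $S$, and $\chi\sim\mathrm{Bernoulli}(\delta/2)$ are independent. The function $\phi(t)=E\sgn(t+2S)$ is non-decreasing. It satisfies $\phi(\pm1)=\pm q$ and, by Lemma~\ref{lem:walk}, $\phi(-3)=-P(|S|\leq1)\geq-3q$. Thus $qZ\leq\phi(Z)\leq q\zeta$. Taking expectations gives $E\phi(Z)\geq(1-2\delta)q$ when $\tau=1$, and $E\phi(Z)\leq-(1-\delta)q$ when $\tau=-1$. This proves \eqref{eq:pennies}.

If $a_1\neq a_2$, let player $1$ switch to her other permitted action. If $a_1=a_2$, let player $2$ do so. By \eqref{eq:gain}, \eqref{eq:pennies}, and Lemma~\ref{lem:walk}, the gain is at least
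\[
\frac{(1-\delta)q}4\geq\frac3{160}\min\left\{1,\frac1{\sqrt{\delta n}}\right\}.
\]
Since $k\log k<4$, this implies \eqref{eq:lower2}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
For the upper bound, let $g$ have at most $T$ types, let $L$ be as in Theorem~\ref{thm:upper}, and put $t=(kL/n)^{1/3}$. If $t\geq\frac19$, every profile has regret at most $9t$. Otherwise take $\delta=3t$. By Theorem~\ref{thm:upper} and \eqref{eq:regrets}, some $a$ satisfies $R(g,a^\delta)\leq(3+10/\sqrt3)t\leq9t$. Hence
\begin{equation}\label{eq:types}
\epsilon(n,k,T)\leq9\left(\frac{k\min\{k,\log(2kT)\}}n\right)^{\frac13}.
\end{equation}
Setting $T=n$ gives the upper bound on $\epsilon(n,k)$.

For the lower bound, take the game of Theorem~\ref{thm:lower} and put $t=\min\{1,(k\log k/n)^{1/3}\}$. If $\delta\geq t/4$, then $R(g,a^\delta)\geq t/16$ by \eqref{eq:lower1}. If $\delta<t/4$, then $\delta\leq\frac14$ and $k\log k\geq t^3n\geq t^2\delta n$. So $R(g,a^\delta)\geq10^{-3}t$ by \eqref{eq:regrets} and \eqref{eq:lower2}.

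This game has at most $2k\leq k^C$ types, so the lower bound also holds for $\epsilon(n,k,k^C)$. The matching upper bound follows from \eqref{eq:types}, because $\log(2k^{C+1})\leq(C+2)\log k$. When $n\leq k^C$, the restriction on the types is vacuous.

It remains to deduce the threshold. If $k_n=o(n/\log n)$, then $\log(2k_nn)\leq3\log n$ for large $n$, and the upper bound tends to zero. Conversely, suppose that $k_n\geq cn/\log n$ along a subsequence, for some $c>0$. Along it, eventually $\log k_n\geq\frac12\log n$, and hence $k_n\log k_n/n\geq c/2$. The lower bound then keeps $\epsilon(n,k_n)$ away from zero on this subsequence.\qed

\end{document}
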